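\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\defn}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\middle\|\,#2\right)}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dham}{d_{\mathrm{Ham}}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\alg}{\ensuremath{\mathsf{Cover\text{-}RR}}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
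\allowdisplaybreaks

\begin{document}

\title{Composition Is Incomplete for Private Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual way to prove that a sequential algorithm is private is to cut it into steps and add up their costs. Interactive zero Concentrated Differential Privacy (zCDP), proposed for bandits by Azize and Basu, turns out to be exactly this requirement. We ask whether every private policy can be replaced by an equally good one whose privacy is provable in this way. The answer is no, by a polynomial margin. For every $\gamma\in(0,1)$ and every large horizon $T$, we construct a budget $\epsilon$ and a two-armed contextual bandit problem on which a pure $\epsilon$-DP policy has regret at most $1$, while every $\rho$-Interactive zCDP policy with $\rho\le T^{\gamma/17}\epsilon^2$ has regret at least $T^{1-\gamma}$. The lower bound extends to all adaptive compositions of zCDP mechanisms and to the sparse vector technique, even if the budget is tracked separately for each pair of datasets. The policy relies on a realisation theorem, which converts privacy on an arbitrary neighbourhood graph into ordinary privacy for a small number of users with long records. The lower bound relies on a coupling that replaces the dataset during the interaction without altering the law of the transcript.
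\end{abstract}

\section{Introduction}\label{sec:intro}
A bandit policy chooses an action for each arriving user and learns from the reward that this user reports. Later actions can therefore disclose earlier rewards. Differential Privacy (DP)~\cite{DMNS06} limits this disclosure by requiring that the law of the whole action sequence depends only weakly on any one reward.

This requirement concerns the whole sequence, but it is usually verified one step at a time. The designer bounds the divergence that each step creates between two neighbouring datasets, and checks that the sum stays within the budget along every run. Composition theorems~\cite{BS16}, privacy filters~\cite{RRUV16,WRRW23} and individual accounting~\cite{FZ21} follow this pattern. So does the blueprint of Azize and Basu~\cite{AB24}, which adds Gaussian noise to the statistics of disjoint adaptive episodes.

Azize and Basu also place the pattern at the centre of their lower bounds. They define \textit{Interactive zCDP}, in which an adversary may overrule the recommended actions. They deduce that the Kullback-Leibler (KL) divergences of the individual rounds have a bounded sum along \textit{every} history~\cite[Theorem 1]{AB24}, and derive their regret lower bounds from this inequality. Whether such a theory describes the price of privacy in general depends on the following question.

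\begin{center}
\textit{Can every private policy be matched by one whose privacy follows from adding up the costs of its steps?}
\end{center}

There are reasons to expect a positive answer. A one-shot mechanism is a single step. The sparse vector technique, which is the standard example of an analysis that beats composition, can be rewritten so that its costs add up, at the price of a logarithm (Proposition~\ref{prop:examples}). However, one feature of privacy is invisible to a sum of costs.

\begin{example}[Losses that cancel]\label{ex:cancel}
A mechanism answers binary questions by randomised response with parameter $\lambda$. Whenever two datasets disagree on a question, the answer moves their log-likelihood ratio by $\pm\lambda$. Suppose that they stop disagreeing once this ratio reaches $\pm2\lambda$. Then the privacy loss never exceeds $2\lambda$. Yet if the answers favour the two datasets in turn, the sum of the costs grows without bound.
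\end{example}

Example~\ref{ex:cancel} only shows that one analysis of one mechanism is loose. A different mechanism could detect the offending pair and treat its two members alike. We construct a problem on which every such repair fails.

\begin{table}[t]
\caption{Worst-case regret on the two-armed problem of Corollary~\ref{cor:main}, for fixed $\gamma\in(0,1)$ and large $T$.}\label{tab:reg}
\centering
\begin{tabular}{lcc}
\hline
\textbf{Class of policies} & \textbf{Budget} & \textbf{Best regret}\\
\hline
Pure DP & $\epsilon$ & $\le 1$\\
Table zCDP & $\epsilon^2/2$ & $\le 1$\\
Interactive zCDP & $T^{\gamma/17}\epsilon^2$ & $\ge T^{1-\gamma}$\\
Compositional (Definition~\ref{def:comp}) & $T^{\gamma/17}\epsilon^2$ & $\ge T^{1-\gamma}$\\
\hline
\end{tabular}
\end{table}

\noindent\textit{Contributions.} Table~\ref{tab:reg} summarises the main result. It is obtained in four parts.
\begin{enumerate}
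\item \textbf{Privacy Definitions.} We show that Interactive zCDP is equivalent to a bound on the sum of R\'enyi divergences along every history. It is then also equivalent to its fully adaptive version, which settles the equivalence asked about in~\cite[Remark 2]{AB24} for zCDP. We introduce the larger class of \textit{compositional} policies, whose steps are arbitrary and need not be published.
\item \textbf{Algorithm Design.} We prove that a sequential mechanism that is private along the edges of any finite graph can be realised under the usual neighbouring relation, in which one user changes. The number of users depends on the graph only through the logarithm of its degree. This yields the policy \alg{}.
\item \textbf{Regret Analysis.} \alg{} is $\epsilon$-DP and has regret at most $1$ on a class of two-armed bandits with public contexts that are fixed in advance.
\item \textbf{Incompleteness of Composition.} On the same class, every compositional policy has nearly linear regret, even when its budget exceeds $\epsilon^2$ by a power of $T$. To our knowledge, this is the first problem on which pure DP is polynomially stronger than every adaptive composition of zCDP mechanisms.
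\end{enumerate}

The polynomial gap uses a small $\epsilon$ and rewards in $[0,1]$ with very many significant digits. For binary rewards, we only prove that the gap in the budget is unbounded (Remark~\ref{rem:binary}).

\noindent\textit{Outline.} After the related works in Section~\ref{sec:related}, Section~\ref{sec:def} compares the privacy definitions. Section~\ref{sec:alg} presents the problem and the policy, which we analyse in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bound. The longer proofs are given in full in the appendices.

\section{Related Works}\label{sec:related}

\paragraph{Privacy Definitions for Bandits} View, Table and Interactive privacy are formalised in~\cite{AB24}, where Interactive zCDP is shown to imply Table zCDP. For pure DP, the View and Table definitions coincide~\cite{AB24}, and they also coincide with the adaptive continual release model of~\cite{JRSS23}, by~\cite[Proposition 14]{AWH25}. Oblivious and adaptive privacy under continual observation are separated in~\cite{BGW26}. Our separation has a different source, since \alg{} is pure and hence private against adaptive inputs.

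\paragraph{Algorithm Design} Many private bandit algorithms compose noisy sums, arranged either in a binary tree~\cite{DNPR10,CSS11} or in adaptive episodes~\cite{AB24,AWH25}. Noisy sums over disjoint blocks also appear in the recent additive privacy cost for linear bandits with adversarial contexts~\cite{Zhou26}. Outside bandits, adaptive Gaussian queries nearly match the exponential mechanism for selection~\cite{LM25}. These results show how much composition can achieve with a single primitive. Our lower bound allows every zCDP primitive.

\paragraph{Limits of Privacy Accounting} Recent works determine when filters based on exact privacy curves are valid~\cite{RHL26,TKRH26}, and separate filters according to the information that they use~\cite{TVC26}. These works study the accounting of a stream of requested mechanisms. We fix only the task, and let the designer choose the mechanisms. In the local model, Joseph et al.~\cite{JMNR19,JMR20} call a protocol compositional if the privacy parameters of each user's randomisers have a small sum. They use problems on trees to show that other protocols can be far more efficient. We borrow their term for a more permissive condition in the central model, where costs are quadratic and the pair of datasets is fixed before summing. Dwork, Naor and Vadhan~\cite{DNV12} prove a lower bound for stateless mechanisms, whereas our steps may depend on all earlier ones.

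\paragraph{Proof Techniques} Covers that record the parity of each traversed edge were used to embed graphs of large girth in~\cite{AGS12,Ost12}. Our decoder uses the classical extension property of metric trees~\cite{Kirk98}. One-shot pure DP mechanisms can always be extended from a subset of inputs~\cite{BCSZ18}, but that extension need not respect the order in which questions arrive. The idea of making two datasets err in turn is inspired by Kalton's interlacing graphs~\cite{Kal07}.

\section{Privacy Definitions for Bandits}\label{sec:def}

\subsection{Background}
In round $t\in[T]$, a policy sees a public context $c_t$, plays $a_t\in\{0,1\}$ and observes a private reward $r_t\in[0,1]$. An \textit{environment} fixes in advance the context and the rewards of both arms in every round. The \textit{regret} is the expected total difference between the better reward and the one received. Logarithms are natural unless a base is shown.

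A policy $\pi$ is a sequence of kernels $\pi_t(\cdot\mid c_{\le t},a_{<t},r_{<t})$. Two reward lists are neighbours, written $r\sim r'$, if $\dham(r,r')\le1$. The policy is \textit{$\epsilon$-DP} if, for all context and action sequences, replacing $r$ by a neighbour changes $\prod_t\pi_t(a_t\mid c_{\le t},a_{<t},r_{<t})$ by a factor of at most $e^\epsilon$.

A mechanism $\mathcal{M}$ is \textit{$\rho$-zCDP} if $D_\alpha(\mathcal{M}_x\|\mathcal{M}_{x'})\le\rho\alpha$ for all neighbours $x,x'$ and all $\alpha>1$, where $D_\alpha$ is the R\'enyi divergence. We use two facts from~\cite{BS16}. First, $\epsilon$-DP implies $\epsilon^2/2$-zCDP. Second, $\rho$-zCDP implies group privacy, and in particular
\begin{equation}\label{eq:group}
\KL{\mathcal{M}_x}{\mathcal{M}_{x'}}\le\rho\,\dham(x,x')^2\quad\text{for all }x,x'.
\end{equation}
A policy is \textit{$\rho$-Table zCDP} if its action sequence is a $\rho$-zCDP function of the table of potential rewards, where neighbouring tables differ in one row. Thus, an $\epsilon$-DP policy is $\epsilon^2/2$-Table zCDP.

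\subsection{Interactive zCDP}
In the protocol of~\cite[Definition 4]{AB24}, the policy recommends $o_t\sim\pi_t(\cdot\mid c_{\le t},a_{<t},r_{<t})$. An adversary then chooses the action $a_t$ as a function of $o_{\le t}$, and $r_t$ is read from the table. The policy is \textit{$\rho$-Interactive zCDP} if, for every adversary and all contexts, $(o_1,\dots,o_T)$ is a $\rho$-zCDP function of the table.

A \textit{fully adaptive} adversary, in the style of~\cite{JRSS23}, chooses $r_t$ as well as $a_t$. In one round of its choice it submits two rewards, and we compare the two resulting laws of $(o_1,\dots,o_T)$.

\begin{proposition}[Interactive zCDP is a sum of costs]\label{prop:int}
The following are equivalent.
\begin{itemize}
\item[(a)] $\pi$ is $\rho$-Interactive zCDP.
\item[(b)] For all $\alpha>1$, all contexts and actions, and all $r\sim r'$,
\[
\sum_{t=1}^T D_\alpha\big(\pi_t(\cdot\mid h_t)\,\|\,\pi_t(\cdot\mid h'_t)\big)\le\rho\alpha,
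\]
where $h_t=(c_{\le t},a_{<t},r_{<t})$ and $h'_t=(c_{\le t},a_{<t},r'_{<t})$.
\item[(c)] $\pi$ is $\rho$-zCDP against every fully adaptive adversary.
\end{itemize}
\end{proposition}

\subsection{Compositional Policies}
In Proposition~\ref{prop:int}(b), the steps are the actions themselves. A privacy proof is free to condition on other variables too, such as noisy sums. We therefore allow arbitrary intermediate messages.

A \textit{stepwise policy} performs finitely many steps in each round. Step $j$ draws a message $M_j$, in any standard Borel space, from a kernel $P_j(\cdot\mid c,M_{<j},r)$. This kernel depends only on the contexts and rewards revealed so far. Each action is a function of the messages drawn so far. The messages need not be published.

\begin{definition}[Compositional policy]\label{def:comp}
A stepwise policy is $\rho$-compositional if, for all contexts $c$, all message sequences $M$ and all reward lists $r,r'$,
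\begin{multline}\label{eq:comp}
\sum_j\KL{P_j(\cdot\mid c,M_{<j},r)}{P_j(\cdot\mid c,M_{<j},r')}\\
\le\rho\,\dham(r,r')^2.
\end{multline}
\end{definition}

When the messages are the actions, \eqref{eq:comp} is the conclusion of~\cite[Theorem 1]{AB24}. In general, the designer chooses which internal variables become messages and which are integrated out. The budgets of interleaved subroutines add up, by definition.

\begin{proposition}[Examples of compositional policies]\label{prop:examples}
\leavevmode
\begin{itemize}
\item[(a)] Suppose that for all $\alpha>1$, $c$, $M$ and $r\sim r'$, the R\'enyi divergences of order $\alpha$ of the steps sum to at most $\rho\alpha$. Then the policy is $\rho$-compositional.
\item[(b)] Let $f_1,\dots,f_T$ be queries of sensitivity one, let $\beta\in(0,1)$, and let $\Lambda=\log(T/\beta)$. There is a $4\epsilon^2\log(1+T^2/\beta)$-compositional stopping rule that, with probability at least $1-2\beta$, neither stops at a query with $f_t\le-\Lambda/\epsilon$ nor passes a query with $f_t\ge\Lambda/\epsilon$.
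\end{itemize}
\end{proposition}

Part (a) covers all Interactive zCDP policies. It also covers adaptive and parallel compositions of arbitrary zCDP or pure DP mechanisms, with budgets chosen on the fly. Part (b) covers the sparse vector technique~\cite{DNRRV09}. Both propositions are proved in Appendix~\ref{app:def}.

\section{Algorithm Design}\label{sec:alg}
We first describe a question-answering game, and then turn it into a bandit problem. Throughout, $k\ge11$ is an integer, $\lambda\ge1$, and
\[
m\defn k^4,\qquad Q\defn k^3.
\]

\subsection{A Game with Answer Keys}
\subsubsection{Setting} In round $t\in[m]$, a player receives a question $q_t\in[Q]$ and answers $y_t\in\{0,1\}$. A \textit{strategy} $\sigma$ is a randomised rule for doing so online, and $\sigma(y\mid q)$ denotes the probability of the answer sequence $y$ under the question sequence $q$. A mixture of strategies is a strategy.

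A \textit{node} of depth $t$ is a sequence $(q_1,y_1,\dots,q_{t-1},y_{t-1},q_t)$. A \textit{key} $v$ assigns a bit to every node. An answer is \textit{wrong} for $v$ if it differs from the bit of the current node. The strategy $\sigma^v$ gives the wrong answer with probability $1/(1+e^\lambda)$ in each round. If $\mathrm{err}_v(q,y)$ is the number of wrong answers, then
\begin{equation}\label{eq:rr}
\sigma^v(y\mid q)=(1+e^{-\lambda})^{-m}\,e^{-\lambda\,\mathrm{err}_v(q,y)}.
\end{equation}

\subsubsection{Two kinds of moves} A \textit{level move} is given by $t\in[m]$ and a set of questions. It flips the key at all nodes of depth $t$ whose last question lies in the set. The moves at level $t$ partition the keys into classes of size $2^Q$.

A \textit{masked move} implements Example~\ref{ex:cancel}. It is given by a mask $\xi=(\xi_1,\dots,\xi_m)$, where $\xi_t:[Q]\to\{0,1\}$. Along a sequence $(q,y)$, run a walk that starts at $0$ and moves only in the rounds with $\xi_t(q_t)=1$. It goes up by one if $y_t$ is right for $v$, and down by one otherwise. A node of depth $t$ is \textit{live} if the walk stayed in $\{-1,0,1\}$ during the first $t-1$ rounds. The key $\iota_\xi v$ is obtained from $v$ by flipping all live nodes with $\xi_t(q_t)=1$.

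\begin{lemma}\label{lem:moves}
Each $\iota_\xi$ is an involution. A move of either kind changes $\mathrm{err}_v(q,y)$ by at most $2$, for all $(q,y)$.
\end{lemma}
\begin{proof}
A level move changes at most one bit along $(q,y)$. For a masked move, the walks of $v$ and $\iota_\xi v$ are opposite until they first reach $\pm2$. Hence, the two keys have the same live nodes, and $\iota_\xi\iota_\xi v=v$. Moreover, $\mathrm{err}_{\iota_\xi v}-\mathrm{err}_v$ is the final value of the walk of $v$, stopped at $\pm2$.
\end{proof}

\subsubsection{The graph of keys} We now have $m+2^{mQ}$ partitions of the keys: one for each level, and the orbits of $\iota_\xi$ for each mask. Add a vertex, called a \textit{hub}, for each class of each partition, and join it to the keys of that class. Let $G$ be a connected component of this graph. Its degrees are at most $\Delta\defn2^{mQ+1}$.

Give each hub the strategy of one of its keys, and let $\sigma^\bot$ answer uniformly at random. By~\eqref{eq:rr} and Lemma~\ref{lem:moves}, the probabilities $\sigma^u(y\mid q)$ of adjacent vertices are within a factor $e^{2\lambda}$ of each other. All of them are within a factor $e^{\lambda m}$ of $\sigma^\bot(y\mid q)$.

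\subsection{From Graphs to Users}
The strategies $\sigma^u$ are private along the edges of $G$. We need privacy with respect to one user's record, on all possible datasets. The next theorem provides it for any graph. Recall that $\widetilde G$ is a \textit{cover} of $G$ if there is a map $\zeta\mapsto u(\zeta)$ from its vertices to those of $G$ that sends the neighbours of each $\zeta$ bijectively to the neighbours of $u(\zeta)$.

\begin{theorem}[Realisation]\label{thm:real}
Let $G$ be a finite connected graph with degrees at most $\Delta$, where $\Delta\ge3$. Let $\eta\ge2$, and let $R\ge6$ and $w\ge32R\log_2\Delta+2$ be integers. Let $(\sigma^u)_{u\in G}$ and $\sigma^\bot$ be strategies with positive probabilities such that, for all $(q,y)$, all vertices $u$ and all neighbours $u'$ of $u$,
\[
\left|\log\frac{\sigma^u(y\mid q)}{\sigma^{u'}(y\mid q)}\right|\le\eta,\qquad
\left|\log\frac{\sigma^u(y\mid q)}{\sigma^\bot(y\mid q)}\right|\le\eta R.
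\]
Put $n=512Rw$. Then there are a finite cover $\widetilde G$, a finite alphabet $\cX$, a map $\Enc:\widetilde G\to\cX^n$ and a randomised map $\Dec:\cX^n\to G\cup\{\bot\}$ such that:
\begin{itemize}
\item[(a)] adjacent vertices have encodings at Hamming distance $w$;
\item[(b)] $\Dec(\Enc(\zeta))=u(\zeta)$ almost surely;
\item[(c)] for all $(q,y)$, changing one entry of any $x\in\cX^n$ changes $\E[\sigma^{\Dec(x)}(y\mid q)]$ by a factor of at most $e^{72\eta/w}$.
\end{itemize}
\end{theorem}

One edge corresponds to $w$ users, so group privacy turns the budget in (c) into $72\eta$ per edge. Only a constant factor is lost.

\noindent\textit{Proof Sketch.} We pass to a cover of large girth, and then to a second cover that remembers the parity of each traversed edge. Each parity bit is stored with $w$ users, chosen so that the edges of a short path involve many different users. A dataset near the valid encodings is mapped to a point on an edge. This map can be made Lipschitz because the graph is locally a tree. Far from the valid encodings, we fade to $\sigma^\bot$. Appendix~\ref{app:real} gives the complete proof.

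\smallskip
We apply Theorem~\ref{thm:real} to the graph of keys with $\eta=2\lambda$, $R=m$ and any integer $w\ge33k^{11}$. Let $\cZ$ be the set of vertices of $\widetilde G$ that lie above keys, and let $v_z$ be the key below $z\in\cZ$. Every partition of the keys lifts to a partition of $\cZ$, whose classes are the neighbourhoods of the vertices above its hubs. Each lifted class maps bijectively onto a class of keys. In particular, $\iota_\xi$ lifts to an involution of $\cZ$, which we also denote by $\iota_\xi$. By (a),
\begin{equation}\label{eq:class}
\dham(\Enc(z),\Enc(z'))\le2w\quad\text{if $z,z'$ share a class.}
\end{equation}

\subsection{The Bandit Problem}
\subsubsection{Setting} Let $T\ge3$ and $0<\epsilon\le k^{-11}$. Set
\[
\lambda=\log T,\quad w=\lceil144\lambda/\epsilon\rceil,\quad n=512mw,\quad L=n+m.
\]
Identify $\cX$ with a subset of $[0,1]$. The horizon is divided into $\lfloor T/L\rfloor$ blocks of $L$ rounds, and both arms pay $0$ in any remaining round. Each block has a hidden parameter $z\in\cZ$ and questions $q\in[Q]^m$. Every context shows the number of the round.
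\begin{itemize}
\item In the $j$-th of the first $n$ rounds of the block, both arms pay $\Enc(z)_j$.
\item In the $t$-th of the last $m$ rounds, the context also shows $q_1,\dots,q_t$. The arm $y^*_t\defn v_z(q_1,y^*_1,\dots,y^*_{t-1},q_t)$ pays $1$, and the other arm pays $0$.
\end{itemize}
The class $\cE(k,\epsilon,T)$ consists of all choices of $(z,q)$ for all blocks. These environments do not react to the policy.

\subsubsection{Algorithm} \alg{} (Algorithm~\ref{alg:main}) decodes the first $n$ rewards of a block, and then answers by randomised response. The decoded vertex is never released.

\begin{algorithm}[ht]
\caption{\alg{}}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} Parameter $k$, privacy budget $\epsilon$, horizon $T$
\FOR{each block}
\STATE Play arm $0$ for $n$ rounds, and collect the rewards in $x$
\STATE Replace any entry of $x$ outside $\cX$ by a fixed symbol
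\STATE Draw $u\sim\Dec(x)$
\STATE Play the next $m$ rounds with the strategy $\sigma^u$
\ENDFOR
\STATE Play arm $0$ in the remaining rounds
\end{algorithmic}
\end{algorithm}

\section{Privacy and Regret Analysis}\label{sec:upper}

\begin{theorem}[Analysis of \alg{}]\label{thm:upper}
\alg{} is $\epsilon$-DP. Its regret is at most $1$ on every environment of $\cE(k,\epsilon,T)$.
\end{theorem}
\begin{proof}
Given the contexts and the reward list, the probability of an action sequence is a product over the blocks. One reward affects at most one entry of $x$, in one block. By Theorem~\ref{thm:real}(c), the product changes by a factor of at most $e^{144\lambda/w}\le e^\epsilon$.

In an environment of the class, $u=v_z$ by Theorem~\ref{thm:real}(b). A block contains a wrong answer with probability at most $me^{-\lambda}=m/T$. It then costs at most $m$, and otherwise it costs nothing. The regret is at most $(T/L)(m^2/T)\le1$.
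\end{proof}

\section{Lower Bounds on Regret}\label{sec:lower}

\subsection{Lower Bound for the Game}
A \textit{stepwise player} holds a dataset $x\in\cX^n$. It performs steps in a round $0$, before any question, and in each of the rounds $1,\dots,m$. It is $\rho$-compositional if~\eqref{eq:comp} holds with questions in place of contexts and datasets in place of reward lists.

\begin{theorem}[Compositional players err]\label{thm:game}
Let $z$ be uniform on $\cZ$, let $x=\Enc(z)$, and let the questions be independent and uniform. If a stepwise player is $\rho$-compositional with $\rho\le k/(4000w^2)$, then one of its answers is wrong for $v_z$ with probability greater than $1/100$.
\end{theorem}

\noindent\textit{Proof Sketch.} Suppose that the player is rarely wrong. Draw $z_0$ and a mask that is active in about $k$ of the $m$ rounds, and put $z^\star=\iota_\xi z_0$. We build a transcript on which the pair $(z_0,z^\star)$ pays a constant in many active rounds.

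For this, the answers must favour the two keys in turn, which is unlikely under either of them. We generate the transcript from a third dataset. In every second active round, we replace this dataset by a member of its level class that has the opposite bit. The replacement preserves the posterior, so the player remains accurate for the current dataset.

The current dataset stays within about $k$ moves of $z_0$ and $z^\star$. Hence, in most rounds the player would also follow the key of $z_0$ if given $z_0$, and the key of $z^\star$ if given $z^\star$. Neither dataset alone reveals which rounds are active, so the same holds in most active rounds. In those rounds the two keys disagree. The pair therefore pays $\Omega(k)$, whereas its budget is $4w^2\rho$. Appendix~\ref{app:game} gives the complete proof.

\subsection{Lower Bound for Bandits}

\begin{theorem}[Regret of compositional policies]\label{thm:lower}
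Let $k\ge11$, $T\ge3$ and $0<\epsilon\le k^{-11}$. If
\[
\rho\le10^{-8}\,\frac{k\,\epsilon^2}{\log^2T},
\]
then every $\rho$-compositional policy, and in particular every $\rho$-Interactive zCDP policy, has regret at least
\[
\frac1{100}\left\lfloor\frac{\epsilon T}{10^5k^4\log T}\right\rfloor
\]
on some environment of $\cE(k,\epsilon,T)$.
\end{theorem}
\begin{proof}
Since $w\le145\lambda/\epsilon$, we have $\rho\le k/(4000w^2)$ and $L\le10^5k^4\lambda/\epsilon$. Draw the parameters and the questions of all blocks independently and uniformly. Fix a block, and condition on everything that precedes it.

Define a player by running the policy on this block, with $x$ as the first $n$ rewards and with the last $m$ rewards set to $1$. The steps of the first $n$ rounds form its round $0$. This player is $\rho$-compositional, because its sum of costs consists of some of the nonnegative terms in~\eqref{eq:comp}. Its run agrees with that of the policy up to and including the first wrong answer, which costs the policy one unit of regret. By Theorem~\ref{thm:game}, the expected regret of the block exceeds $1/100$. It remains to sum over the blocks and to choose an environment whose regret is at least the average.
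\end{proof}

\begin{corollary}[Polynomial separation]\label{cor:main}
Fix $\gamma\in(0,1)$, and let $T$ be large enough. For $\epsilon=T^{-11\gamma/16}$, there is a class of two-armed contextual bandits on which:
\begin{itemize}
\item[(a)] some $\epsilon$-DP policy has regret at most $1$;
\item[(b)] every $\rho$-compositional policy with $\rho\le T^{\gamma/17}\epsilon^2$ has worst-case regret at least $T^{1-\gamma}$.
\end{itemize}
\end{corollary}
\begin{proof}
Take $k=\lfloor T^{\gamma/16}\rfloor$ in Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{proof}

We note three consequences.

\textit{1. Pure DP does not convert to Interactive zCDP.} For Table zCDP, a pure budget $\epsilon$ becomes $\epsilon^2/2$. Taking $k=\lfloor\epsilon^{-1/11}\rfloor$ shows that an Interactive zCDP policy with comparable regret may need $\rho=\Omega(\epsilon^{2-1/11}/\log^2T)$, however it is designed.

\textit{2. The definitions have different minimax regrets.} A lower bound proved under Interactive zCDP need not hold under Table zCDP, even up to polylogarithmic factors in the budget and the regret. This does not contradict the bounds of~\cite{AB24} for finite-armed and linear bandits. It shows that transferring such a bound requires an argument specific to the problem.

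\textit{3. The obstruction is sequential.} If all questions of a block were announced together, its answers could be drawn in one $\epsilon$-DP step. That policy would be $\epsilon^2/2$-compositional.

\begin{remark}[Binary rewards]\label{rem:binary}
Theorem~\ref{thm:real} also holds with $\cX=\{0,1\}$ and a much larger $n$ (see the end of Appendix~\ref{app:real}). The proof of Theorem~\ref{thm:game} uses the encoding only through~\eqref{eq:class}. Take $\lambda=\log(m/\beta)$ for a fixed $\beta\le1/100$, and $\epsilon=144\lambda/w$. Then an $\epsilon$-DP player errs with probability at most $\beta$, while a compositional player needs $\rho=\Omega(k\epsilon^2/\log^2k)$ to do the same. Hence, no constant factor in the budget suffices for binary records either.
\end{remark}

\section{Conclusion and Future Works}\label{sec:conclusion}
Interactive zCDP asks that the costs of the rounds have a small sum along every history. We have shown that this can be polynomially more restrictive than privacy itself, and that adding unpublished steps does not help. Some sequential problems can be solved with the smallest budgets only by letting privacy losses cancel.

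Several questions remain. Our records are extremely long, \alg{} is not efficient, and we have not optimised the exponents. We do not know whether the gap can be polynomial in $T$ for binary rewards, or whether composition is then sufficient up to logarithms. Moreover, Definition~\ref{def:comp} does not cover steps that are only approximately private, such as propose-test-release. Our lower bound says nothing about compositions of such steps.

\appendices

\section{Privacy Definitions for Bandits}\label{app:def}

\subsection{Proof of Proposition~\ref{prop:int}}
(a)$\Rightarrow$(b). We use the constant adversary of~\cite{AB24}. It plays a fixed action sequence, and we give both arms the reward $r_t$ in row $t$. The recommendations are then independent, with laws $\pi_t(\cdot\mid h_t)$. The R\'enyi divergence is additive over products, which gives (b).

(b)$\Rightarrow$(c). This is the martingale argument for R\'enyi filters~\cite{FZ21}. By conditioning on its coins, we may assume that the adversary is deterministic. For each sequence of recommendations, the two runs have the same actions and neighbouring reward lists. Let $X_t$ be the likelihood ratio of $o_t$ between the two runs, and let $d_t$ be the $t$-th term in (b), which is determined by $o_{<t}$. Under the second run, $\prod_{s\le t}X_s^\alpha e^{-(\alpha-1)d_s}$ is a martingale with mean one. Since $\sum_td_t\le\rho\alpha$ always holds, $\E[\prod_tX_t^\alpha]\le e^{(\alpha-1)\rho\alpha}$.

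(c)$\Rightarrow$(a). A fully adaptive adversary can read its rewards from two fixed neighbouring tables.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:examples}}
(a) Fix $c$ and $M$. By additivity, $r\mapsto\bigotimes_jP_j(\cdot\mid c,M_{<j},r)$ is a $\rho$-zCDP mechanism. Applying~\eqref{eq:group} to it gives~\eqref{eq:comp}.

(b) Let $g_t=\min\{\epsilon f_t,\Lambda\}$ and $S_t=1+\sum_{s\le t}e^{g_s}$. Having reached query $t$, stop with probability $p_t=e^{g_t}/S_t$. The probability of passing query $t$ is $1/S_t$, which is at most $e^{-\Lambda}\le\beta$ at the first query with $f_t\ge\Lambda/\epsilon$. The probability of stopping at some query with $f_t\le-\Lambda/\epsilon$ is at most $Te^{-\Lambda}=\beta$.

Consider two datasets at distance $d$, with stopping probabilities $p_t$ and $p'_t$. Their log-odds $g_t-\log S_{t-1}$ differ by at most $2\epsilon d$. Between these log-odds, the second derivative of $s\mapsto\log(1+e^s)$ is at most $\max\{p_t,p'_t\}$. Taylor's formula therefore bounds the binary KL divergence by
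\[
\kl(p_t,p'_t)\le2\epsilon^2d^2(p_t+p'_t).
\]
Finally, $\sum_tp_t\le\sum_t\log(S_t/S_{t-1})\le\log(1+T^2/\beta)$, and likewise for $p'_t$.\hfill$\square$

\section{The Realisation Theorem}\label{app:real}

\subsection{Interpolating Between Two Strategies}
For $\eta\ge2$ and $s\in[0,1]$, define
\[
\theta_\eta(s)\defn\frac{e^{\eta s}-1}{e^{\eta s}+e^{\eta(1-s)}-2}.
\]
Then $\theta_\eta(0)=0$ and $\theta_\eta(1-s)=1-\theta_\eta(s)$.

\begin{lemma}\label{lem:interp}
If $a,b>0$ and $|\log(a/b)|\le\eta$, then the function $s\mapsto\log\big((1-\theta_\eta(s))a+\theta_\eta(s)b\big)$ is $12\eta$-Lipschitz.
\end{lemma}
\begin{proof}
Let $F(s)=(e^{\eta(1-s)}-1)a+(e^{\eta s}-1)b$, so that $|F'|\le\eta(F+a+b)$. By symmetry, suppose that $s\le1/2$. Then $a\le F$. If $e^{\eta s}\ge2$, then $b\le F$. Otherwise, $e^{\eta(1-s)}-1\ge e^\eta/4$, and so $b\le e^\eta a\le4F$. Hence, $|(\log F)'|\le6\eta$. The mixture is $F$ divided by the same expression with $a=b=1$, and the claim follows.
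\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}
Write $J\defn32R$.

\step{Step 1: Two covers.} For a finite graph $\Gamma$ with edge set $E$, let $\widehat\Gamma$ have the vertices $(u,\omega)$, where $u\in\Gamma$ and $\omega\in\{0,1\}^E$. Each edge $f=uu'$ joins $(u,\omega)$ to $(u',\omega')$, where $\omega'$ is $\omega$ with bit $f$ flipped. This is a cover of $\Gamma$.

A cycle of $\widehat\Gamma$ projects to a closed walk that never backtracks and uses every edge an even number of times. The edges of such a walk contain a cycle. So the girth of $\widehat\Gamma$ is at least twice that of $\Gamma$. By iterating and taking components, we obtain a finite connected cover $G_1$ of $G$ with girth greater than $4J$. Let $d$ be its graph distance.

Let $\widetilde G$ be a component of $\widehat{G_1}$. We write its vertices as $\zeta=(\bar\zeta,\omega)$, with $\bar\zeta\in G_1$. For two vertices $\zeta,\zeta'$ with $\bar\zeta\ne\bar\zeta'$, consider the edges on which $\omega$ and $\omega'$ differ. The vertices of odd degree in this edge set are exactly $\bar\zeta$ and $\bar\zeta'$. Hence, it contains a path from $\bar\zeta$ to $\bar\zeta'$.

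\step{Step 2: The encoding.} Each edge of $G_1$ shares a path of at most $J$ edges with at most $2\Delta^{J-1}$ other edges. We can thus colour the edges greedily with $\Delta^J$ colours, so that every such path has distinct colours.

Arrange the $n=16Jw$ users in $w$ rows of length $16J$. Assign to each colour one user from each row, independently and uniformly. Fix $j\le J$ colours, and reveal their $jw$ users one by one. Each repeats an earlier user with conditional probability at most $1/16$. So there are at least $jw/2$ repetitions with probability at most $2^{jw}16^{-jw/2}=2^{-jw}$. As $2^w\ge4\Delta^J$, a union bound over all sets of colours gives a total probability of at most $\sum_{j\ge1}4^{-j}<1$. We fix an assignment in which any $j\le J$ colours have at least $jw/2$ distinct users.

Let $\Enc(\zeta)_i$ be the restriction of $\omega$ to the edges whose colour has user $i$. Adjacent vertices differ in one bit of $\omega$, which proves (a). By the last claim of Step 1,
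\begin{equation}\label{eq:expand}
\dham(\Enc(\zeta),\Enc(\zeta'))\ge\frac w2\min\{d(\bar\zeta,\bar\zeta'),J\}.
\end{equation}

\step{Step 3: Locating a dataset in the graph.} From now on, each edge of $G_1$ is a segment of length one, and $d$ is extended accordingly. For $x\in\cX^n$, define
\[
\ell_x(\zeta)\defn\frac2w\dham(x,\Enc(\zeta)),\qquad s_x\defn\min_\zeta\ell_x(\zeta).
\]
Suppose that $s_x\le R+1$. Let $\zeta_0$ attain the minimum, and put $u_0=\bar\zeta_0$. By~\eqref{eq:expand} and the triangle inequality,
\begin{equation}\label{eq:tri}
\min\{d(u_0,\bar\zeta),J\}\le s_x+\ell_x(\zeta)\quad\text{for all }\zeta.
\end{equation}
For a point $p$ of $G_1$, let
\[
\phi_x(p)\defn\max_\zeta\big[\min\{d(p,\bar\zeta),J\}-2\ell_x(\zeta)\big].
\]
Let $p_x$ be a minimiser of this continuous function. Inequality~\eqref{eq:tri} and the term of $\zeta_0$ give, respectively,
\begin{equation}\label{eq:phi}
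\phi_x(u_0)\le0,\qquad\phi_x(p)\ge\min\{d(p,u_0),J\}-2s_x.
\end{equation}
Therefore, $d(p_x,u_0)\le2s_x$. If $x=\Enc(\zeta)$, we may take $\zeta_0=\zeta$, and so $p_x=\bar\zeta$.

\step{Step 4: The location is Lipschitz.} We first show that
\begin{equation}\label{eq:growth}
\phi_x(p)\ge\phi_x(p_x)+d(p,p_x)\quad\text{if }d(p,p_x)\le5R.
\end{equation}
Call $\zeta$ \textit{tight} if it attains the maximum that defines $\phi_x(p_x)$. A tight $\zeta$ satisfies $J-2\ell_x(\zeta)\ge-2s_x$, that is, $\ell_x(\zeta)\le16R+s_x$. Then~\eqref{eq:tri} gives $d(u_0,\bar\zeta)\le16R+2s_x$. Hence,
\[
d(p_x,\bar\zeta)\le16R+4s_x\le21R.
\]
By the bound on the girth, the ball of radius $J$ around $p_x$ is a tree, and its distances agree with $d$.

Let $p\ne p_x$. Suppose that for every tight $\zeta$, the geodesic from $p_x$ to $\bar\zeta$ has positive length and starts in the direction of $p$. A small step towards $p$ would then decrease all tight terms, and hence $\phi_x$, which is impossible. So for some tight $\zeta$,
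\[
d(p,\bar\zeta)=d(p,p_x)+d(p_x,\bar\zeta)\le26R<J.
\]
The term of this $\zeta$ proves~\eqref{eq:growth}.

Now let $x,x'$ be neighbours with $s_x,s_{x'}\le R+1$. Then $|\phi_x-\phi_{x'}|\le4/w$ everywhere. In particular, $\phi_x(p_{x'})\le4/w$, and~\eqref{eq:phi} gives $d(p_x,p_{x'})\le4s_x+4/w\le5R$. We apply~\eqref{eq:growth} to $x$ at $p_{x'}$ and to $x'$ at $p_x$. Adding the two inequalities yields $2d(p_x,p_{x'})\le8/w$, that is,
\begin{equation}\label{eq:lip}
d(p_x,p_{x'})\le4/w.
\end{equation}

\step{Step 5: The decoder.} Let $\tau_x\defn\min\{s_x/R,1\}$. With probability $\theta_{\eta R}(\tau_x)$, let $\Dec(x)=\bot$. This probability is one if $s_x\ge R$. If $\bot$ is not chosen, let $p_x$ lie on the edge $uu'$, at distance $s$ from $u$. Choose $u'$ with probability $\theta_\eta(s)$ and $u$ otherwise, and return the vertex of $G$ below it. If $x=\Enc(\zeta)$, then $\tau_x=0$ and $p_x=\bar\zeta$, which proves (b).

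For (c), fix $(q,y)$, and let $\sigma^p$ be the mixture of the two endpoint strategies at the point $p$. By Lemma~\ref{lem:interp}, $\log\sigma^p(y\mid q)$ is $12\eta$-Lipschitz in $p$. It also stays within $\eta R$ of $\log\sigma^\bot(y\mid q)$. The probability in (c) equals
\[
(1-\theta_{\eta R}(\tau_x))\,\sigma^{p_x}(y\mid q)+\theta_{\eta R}(\tau_x)\,\sigma^\bot(y\mid q).
\]
Let $x,x'$ be neighbours. If $\tau_x=\tau_{x'}=1$, there is nothing to prove. Otherwise, $s_x,s_{x'}\le R+1$. By~\eqref{eq:lip}, replacing $p_x$ by $p_{x'}$ changes the logarithm of this probability by at most $48\eta/w$. Since $|\tau_x-\tau_{x'}|\le2/(wR)$, Lemma~\ref{lem:interp} shows that replacing $\tau_x$ by $\tau_{x'}$ changes it by at most $24\eta/w$. This proves (c).\hfill$\square$

\smallskip
Steps 3 to 5 use the encoding only through~\eqref{eq:expand}. Giving each bit of $\omega$ to its own $w$ users also satisfies (a) and~\eqref{eq:expand}. This is the binary version used in Remark~\ref{rem:binary}.

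\section{Lower Bound for Compositional Players}\label{app:game}

\subsection{A Stopping Lemma}
A round may consist of many steps. The next lemma shows that if two datasets lead to different answers, then the realised cost of the round is usually large.

\begin{lemma}\label{lem:stop}
Let $P$ and $P'$ be the laws of a finite sequence of messages, with step kernels $P_j$ and $P'_j$. Let $C$ be the sum of $\KL{P_j}{P'_j}$ along the realised sequence. For every event $B$,
\[
P(B\cap\{C\le1/8\})\le P'(B)+1/4.
\]
\end{lemma}
\begin{proof}
The $j$-th term of $C$ is known before step $j$. Let $P''$ use $P'_j$ whenever the first $j$ terms sum to at most $1/8$, and $P_j$ otherwise. By the chain rule, $\KL{P}{P''}\le1/8$. Pinsker's inequality gives $\TV(P,P'')\le1/4$. Finally, $P''$ and $P'$ agree on subsets of $\{C\le1/8\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}
We call the interaction in the statement the \textit{real run}. Suppose, for a contradiction, that it contains a wrong answer with probability at most $0.01$. Put $\kappa\defn4w^2\rho\le k/1000$.

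Let $H_t$ consist of the questions and messages of the rounds $0,\dots,t-1$, so that $H_{m+1}$ is the full transcript. Given $(H_t,q_t)$, define for any $z\in\cZ$:
\begin{itemize}
\item $K_t(z)$, the law of the messages of round $t$ when the dataset is $\Enc(z)$;
\item $b_t(z)$, the bit of $v_z$ at the current node;
\item $f_t(z)$, the probability under $K_t(z)$ that $y_t\ne b_t(z)$.
\end{itemize}
The law $K_0(z)$ is defined in the same way. Let $C_t(z,z')$ be the sum of the KL divergences of the steps of round $t$, between $\Enc(z)$ and $\Enc(z')$, along the realised messages. Its mean under $K_t(z)$ is $\KL{K_t(z)}{K_t(z')}$.

Let $\dist(z,z')$ be the least number of moves within classes that lead from $z$ to $z'$. By~\eqref{eq:comp} and~\eqref{eq:class}, \textit{every} transcript satisfies
\begin{equation}\label{eq:budget}
\sum_{t=0}^mC_t(z,z')\le\kappa\,\dist(z,z')^2\quad\text{for all }z,z'\in\cZ.
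\end{equation}

\step{Step 1: The next bit is nearly unbiased.} In the real run, let $\mathcal{C}$ be the level-$t$ class of $z$, and let $\nu$ be the conditional law of $z$ given $(\mathcal{C},H_t)$. Write $\nu(b_t=1)=1/2+\beta_t$.

By~\eqref{eq:budget} and the chain rule, the laws of $H_t$ under two members of $\mathcal{C}$ have KL divergence at most $\kappa$. Hence,
\[
\E\,\KL{\nu}{\mathrm{Unif}(\mathcal{C})}=I(z;H_t\mid\mathcal{C})\le\kappa.
\]
Given $H_t$, the bits for the $Q$ possible next questions identify $\mathcal{C}$ with $\{0,1\}^Q$. The divergence from a product measure is at least the sum of the divergences of the marginals. Since $q_t$ is uniform and independent of $(z,H_t)$, Pinsker's inequality gives $\E[2\beta_t^2]\le\kappa/Q$. Thus,
\begin{equation}\label{eq:bias}
\E[2|\beta_t|]\le\sqrt{2\kappa/Q}\le0.045/k.
\end{equation}

We define a random map of $\mathcal{C}$, called the \textit{switch}. If $b_t(z)$ is the less likely value under $\nu$, redraw $z$ from $\nu$ conditioned on the opposite value. If it is the more likely value, do so with probability $(1-2|\beta_t|)/(1+2|\beta_t|)$, and otherwise keep $z$. In case of a tie, always redraw. The switch preserves $\nu$. For $z\sim\nu$, it \textit{fails} to change the bit with probability $2|\beta_t|$.

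\step{Step 2: The switching run.} Draw $z_0$ uniformly from $\cZ$. Independently, draw a mask $\xi$ whose entries are independent Bernoulli variables with mean $p\defn k/m\le0.001$. Put $z^\star\defn\iota_\xi z_0$.

Run round $0$ with $z_0$. In round $t\ge1$, draw $q_t$ uniformly, and call the round \textit{active} if $A_t\defn\xi_t(q_t)$ equals $1$. In the second, fourth, sixth, \dots\ active round, obtain $z_t$ by applying the switch to $z_{t-1}$. In all other rounds, let $z_t=z_{t-1}$. Then draw the messages of the round from $K_t(z_t)$.

All expectations below refer to this run. It has three properties.
\begin{itemize}
\item[(i)] Given $\xi$, the tuples $(z_{t-1},H_t,q_t)$ and $(z_t,H_{t+1})$ have the same laws as $(z,H_t,q_t)$ and $(z,H_{t+1})$ in the real run. This follows by induction. Indeed, given $\xi$, the decision to switch depends only on the questions, and the switch preserves the conditional law of the dataset given $(H_t,q_t)$.
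\item[(ii)] $A_t$ is Bernoulli with mean $p$, and is independent of $(z_0,\dots,z_{t-1},H_t,q_t,A_{<t})$. This is because $\xi_t$ is not used before round $t$.
\item[(iii)] $b_t(z_0)=b_t(z_{t-1})$ and $b_t(z_t)=b_t(z_m)$. This is because a switch in round $s$ changes the key only at depth $s$.
\end{itemize}
By (ii), the number $N$ of active rounds is binomial with mean $k$. Its $j$-th factorial moment is at most $k^j$. As $k\ge11$, it follows that $\E[N^2]\le1.1k^2$ and $\E[(N+2)^3]\le2k^3$. By (i), $\E[f_t(z_t)]\le0.01$.

\step{Step 3: The two keys keep disagreeing.} Let $\mathcal{G}$ be the event that no switch fails and that $y_t=b_t(z_t)$ for all $t$. By (i) and (iii), the second condition is violated with probability at most $0.01$. By (i), (ii) and~\eqref{eq:bias}, the first is violated with probability at most
\[
\sum_{t=1}^m\E[2A_t|\beta_t|]\le mp\cdot0.045/k=0.045.
\]
On $\mathcal{G}$, the answers in the active rounds are alternately right and wrong for $v_{z_0}$. The walk of the masked move then stays in $\{0,1\}$, so all visited nodes are live for $v_{z_0}$ and $\xi$.

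Call a round \textit{useful} if it is the first, third, fifth, \dots\ active round and its node is live. Let $U_t$ be the indicator of this event. In a useful round,
\begin{equation}\label{eq:useful}
b_t(z_t)=b_t(z_0)\ne b_t(z^\star).
\end{equation}
On $\mathcal{G}$, there are at least $N/2$ useful rounds. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:count}
\sum_{t=1}^m\E[U_t]\ge\frac{k-\sqrt{1.1k^2\cdot0.055}}2\ge0.375k.
\end{equation}

\step{Step 4: Both datasets track the run.} Let $z'$ be either $z_0$ or $z^\star$. There are $S=\lfloor N/2\rfloor$ switches. They cut the rounds into $S+1$ intervals on which $z_t$ is constant, and $\dist(z_t,z')\le S+1$ throughout. Applying~\eqref{eq:budget} once for each interval gives $\sum_tC_t(z_t,z')\le\kappa(S+1)^3$. The messages of round $t$ are drawn from $K_t(z_t)$, so taking expectations yields
\begin{equation}\label{eq:track}
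\sum_{t=0}^m\E\,\KL{K_t(z_t)}{K_t(z')}\le\kappa k^3\le\frac m{1000}.
\end{equation}
Let $\delta_t(z')\defn\TV(K_t(z_t),K_t(z'))$. By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:tv}
\sum_{t=1}^m\E[\delta_t(z')]\le m/\sqrt{2000}\le0.023m.
\end{equation}

If the number of active rounds before $t$ is even, then $z_t=z_{t-1}$, whatever the value of $A_t$. Every useful round is active and of this kind. Hence, (ii) and~\eqref{eq:tv} give
\begin{align}
\sum_{t=1}^m\E\big[U_t(f_t(z_t)+\delta_t(z_0))\big]&\le p\sum_{t=1}^m\E[f_t(z_t)+\delta_t(z_0)]\notag\\
&\le0.033k.\label{eq:zero}
\end{align}

\step{Step 5: Active rounds are hidden from $z^\star$.} If $A_t=0$, then $b_t(z^\star)=b_t(z_t)$. Therefore, $f_t(z^\star)\le f_t(z_t)+\delta_t(z^\star)+A_t$, and
\begin{equation}\label{eq:avg}
\sum_{t=1}^m\E[f_t(z^\star)]\le0.034m.
\end{equation}
We need the corresponding bound over the active rounds. Property (ii) does not apply, because $z^\star$ is built from the whole mask.

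For each fixed mask, $\iota_\xi$ is a bijection of $\cZ$. So $z^\star$ is uniform and independent of $\xi$. Let $\Prob_{z^\star}$ be the law of the transcript of the real run with dataset $\Enc(z^\star)$. Then
\begin{align*}
I(\xi;z^\star,H_{m+1})&=I(\xi;H_{m+1}\mid z^\star)\\
&\le\E\,\KL{\mathrm{Law}(H_{m+1}\mid\xi,z^\star)}{\Prob_{z^\star}}\\
&\le m/1000.
\end{align*}
For the last inequality, note that the questions have the same law in both runs. Given $(\xi,z^\star,H_t,q_t)$, the law of the messages of round $t$ is a mixture of the laws $K_t(z_t)$. The chain rule and the convexity of the divergence then reduce the claim to~\eqref{eq:track}.

Let $p_{t,q}\defn\Prob(\xi_t(q)=1\mid z^\star,H_t)$. The entries of $\xi$ are independent, and $H_t$ is a function of $H_{m+1}$. Thus,
\begin{align*}
\sum_{t,q}\E[\kl(p_{t,q},p)]&=\sum_{t,q}I(\xi_t(q);z^\star,H_t)\\
&\le I(\xi;z^\star,H_{m+1})\le m/1000.
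\end{align*}
For $a,g\in[0,1]$, the variational formula for the KL divergence gives
\[
ag\le\kl(a,p)+\log(1-p+pe^g)\le\kl(a,p)+2pg.
\]
The quantity $f_t(z^\star)$ is a function of $(z^\star,H_t,q_t)$, and $q_t$ is uniform and independent of $(\xi,z^\star,H_t)$. We apply the last inequality with $a=p_{t,q_t}$ and $g=f_t(z^\star)$. Together with~\eqref{eq:avg}, this gives
\begin{equation}\label{eq:star}
\sum_{t=1}^m\E[A_tf_t(z^\star)]\le\frac m{1000Q}+2p\cdot0.034m=0.069k.
\end{equation}

\step{Step 6: The pair exceeds its budget.} Condition on $\xi$ and on everything that precedes the messages of round $t$, and suppose that the round is useful. Let $B$ be the event that $y_t=b_t(z_t)$, and write $C_t=C_t(z_0,z^\star)$. By~\eqref{eq:useful}, $B$ has probability $f_t(z^\star)$ under $K_t(z^\star)$.

By Lemma~\ref{lem:stop}, the event $B\cap\{C_t\le1/8\}$ has probability at most $f_t(z^\star)+1/4$ under $K_t(z_0)$. Under $K_t(z_t)$, its probability is larger by at most $\delta_t(z_0)$, while $B$ has probability $1-f_t(z_t)$. Hence, the conditional probability that $C_t>1/8$ is at least
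\[
\tfrac34-f_t(z_t)-\delta_t(z_0)-f_t(z^\star).
\]
We sum over the useful rounds, and use~\eqref{eq:count}, \eqref{eq:zero}, \eqref{eq:star} and $U_t\le A_t$:
\begin{align*}
\E\big[\#\{t:C_t>1/8\}\big]&\ge\left(\tfrac34\cdot0.375-0.033-0.069\right)k\\
&>0.17k.
\end{align*}
On the other hand, $\dist(z_0,z^\star)\le1$. By~\eqref{eq:budget}, no transcript has more than $8\kappa\le0.008k$ rounds with $C_t>1/8$. This contradiction proves the theorem.\hfill$\square$

\end{document}
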